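\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\tLoss}{\tilde{\mathcal{L}}}
\newcommand{\Nop}{\mathsf{N}}
\newcommand{\Dop}{\mathsf{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A distributional neural tangent kernel\\for exact gradient flow in sign networks}
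\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks with sign activation function are trained with surrogate gradients because their true gradient vanishes in every hidden layer. Their formal neural tangent kernel (NTK) is infinite on the diagonal, which has been read as showing that gradient descent remains ill-posed at infinite width. Both observations concern finite datasets. We ask whether the true gradient can train a deep sign network when the inputs have a density, for example after a finite dataset has been jittered.

It can. The loss is then twice differentiable on an open set of full measure, and its gradient reaches the first layer through any number of sign layers. We prove that exact gradient flow follows a linear kernel flow as the widths grow at arbitrary rates, at every depth and on input spheres of dimension at least four. The kernel consists of the first and the last term of the singular NTK. The middle terms are absent, and a vanishing amount of weight noise restores them. Training the first layer alone makes the loss arbitrarily small, and the learning rate at frequency $k$ exceeds that of the surrogate gradient NTK with the standard error-function surrogate by a factor of order $k^2$. The proof rests on a smoothing estimate for averages over inputs that is independent of width and depth.
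\end{abstract}

\section{Introduction}

The derivative of the sign function is zero wherever it exists. On a finite dataset, the loss of a network with sign activation function is therefore piecewise constant in all hidden weights. The usual remedy is surrogate gradient learning (SGL), also called straight-through estimation, in which the backward pass uses the derivative of some other function \citep{bengio2013,hubara2016,neftci2019}.

\citet{eilers2024} examined this obstacle with the neural tangent kernel (NTK) of \citet{jacot2018}. They approximated the sign function by steep error functions and found a limit kernel $\Theta_{\sign}$ that is finite off the diagonal and infinite on it. They concluded that gradient descent is ill-posed even at infinite width and that $\Theta_{\sign}$ is of no use for regression, and went on to construct a kernel for SGL. Their Remark D.2 leaves open whether an NTK can be built from the distributional Jacobian of the sign network itself, and names $\Theta_{\sign}$ as the natural candidate.

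Their computation has another consequence. For depth $L$, the singularity of $\Theta_{\sign}$ has order $|x-x'|^{-(2-2^{2-L})}$, and this exponent is below two at every depth. The kernel has no Gram matrix, but it is a bounded integral operator as soon as the inputs are spread over two dimensions. This suggests the question of the present paper. \emph{If the inputs have a density, does the exact gradient train a deep sign network, and is $\Theta_{\sign}$ the kernel that describes it?} We show that the first answer is yes. The second answer is no as soon as there are two hidden layers, and we identify the correct kernel.

\subsection{Contribution}

All results concern sign networks of any fixed depth with Gaussian initialization. No relation between the hidden widths is assumed.
\begin{itemize}[leftmargin=*]
\item We define an empirical distributional NTK at finite width. It converges to $\Theta_1+\Theta_L$, where $\Theta_{\sign}=\Theta_1+\dots+\Theta_L$ is the decomposition by layers (Theorem~\ref{thm:init}).
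\item Our main result is Theorem~\ref{thm:train}. With probability tending to one, exact gradient flow has a classical solution up to any fixed time, and the network follows the linear flow of $\Theta_1+\Theta_L$. The loss can be made arbitrarily small even when only the first layer is trained (Corollary~\ref{cor:loss}).
\item If the loss is averaged over weight noise that vanishes slowly enough with the width, the kernel is the whole of $\Theta_{\sign}$ (Theorem~\ref{thm:noise}). Hence the singular kernel does describe a training procedure, and that procedure solves regression problems.
\item We express the spectrum of $\Theta_1$ through that of the network's covariance kernel in two fewer dimensions. This gives the comparison with SGL (Proposition~\ref{prop:spectrum}).
\end{itemize}
Complete proofs are given in the appendix.

\subsection{Related work}

\paragraph{The neural tangent kernel.}
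The usual proofs that the NTK stays constant during training control the change of the pointwise Jacobian \citep{jacot2018,lee2019}. A sign network has no such Jacobian. The training theorem of \citet{eilers2024} assumes a differentiable activation function and proportional widths, and their extension to SGL with the sign function is supported by simulations. \citet{bietti2021} found the spectrum of the covariance kernel of deep step networks, which describes training of the last layer only.

\paragraph{Training networks with jumps.}
\citet{yin2019} studied one hidden layer of binary units with Gaussian inputs and a teacher of the same form. There the population loss has a closed form, and they compare its gradient with straight-through updates. Thus it is known for shallow models that averaging over inputs can create a gradient. The closest rigorous kernel limit that we know is due to \citet{eamaz2026}, who counts threshold crossings to analyze straight-through training of quantized networks with two hidden layers. The update in that work is a surrogate gradient. We are not aware of an earlier training result for the true gradient through several layers of jumps. Smoothing threshold networks with random weights goes back to \citet{bartlett1992}.

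\paragraph{Tools.}
Gradients in the form of integrals over discontinuity surfaces are used in differentiable rendering and variational inference \citep{li2018,leeyu2018}. Our smoothing estimate is related to the regularity of local times on Wiener space, which is also proved by Hermite expansion \citep{nualartvives1992}. Controlling the density of a flow through its Gaussian divergence is the method of \citet{cruzeiro1983} and \citet{ambrosio2009}. Our argument that trajectories avoid a singular set follows the idea of \citet{aizenman1978}.

\section{Theoretical results}

\subsection{Notation and NTK parametrization}

Inputs lie on the unit sphere $\Sph^p\subset\R^{p+1}$. A network of depth $L\ge2$ is given by
\[
h^{(1)}(x)=W^{(1)}x,\qquad
h^{(l+1)}(x)=\frac{\sigma_w}{\sqrt{n_l}}W^{(l+1)}\sign\big(h^{(l)}(x)\big)+\sigma_b\,b^{(l+1)},\qquad
f_\theta=h^{(L)},
\]
with $n_L=1$, $\sign(0)=1$, $\sigma_w>0$, $\sigma_b\ge0$ and $\sigma_w^2+\sigma_b^2=1$. The parameters $\theta$ are initialized as independent standard Gaussians. The rows of $W^{(1)}$ are denoted by $w_1,\dots,w_{n_1}$, and we assume $n_1\ge3$.

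Since the sign function is scale invariant, this is the NTK parametrization of \citet{eilers2024} up to a constant factor in the output. To include a first-layer bias, replace an input $u\in\R^{n_0}$ by the unit vector in the direction of $(\sigma_wu/\sqrt{n_0},\sigma_b)$. Then $p=n_0$ and the inputs lie in an open hemisphere. Without biases, $p=n_0-1$.

The input distribution $\mu$ has a $C^1$ density $q$ with respect to the surface measure $\omega$, and the target is a function $y\in C^1(\Sph^p)$. The density may vanish on large sets. For example, $\mu$ may consist of small disjoint bumps around finitely many data points, with $y$ constant on each bump. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The loss is
\[
\Loss(\theta)=\tfrac12\|f_\theta-y\|^2 .
\]
A function $g$ on $[-1,1]$ is identified with the operator $(g\phi)(x)=\int g(x\cdot x')\phi(x')\,\dd\mu(x')$.

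\subsection{The infinite-width limit and the singular kernel}

Let $n=\min(n_1,\dots,n_{L-1})$. A limit $n\to\infty$ is taken along an arbitrary sequence of widths, so our statements hold \emph{strongly} in the terminology of \citet{eilers2024}. Set
\[
\kappa(z)=\sigma_b^2+\frac{2\sigma_w^2}{\pi}\arcsin z,\qquad
\Sigma^{(1)}(z)=z,\qquad \Sigma^{(l+1)}=\kappa\circ\Sigma^{(l)},\qquad \gamma=2^{1-L}.
\]
The limiting covariance of the network function is $\Sigma^{(L)}$. For a layer $l$ and a set of layers $S$, define
\[
\Theta_l=\Sigma^{(l)}\prod_{j=l}^{L-1}\kappa'\big(\Sigma^{(j)}\big),\qquad \Theta_S=\sum_{l\in S}\Theta_l .
\]
The singular kernel of \citet{eilers2024} is $\Theta_{\sign}=\Theta_{\{1,\dots,L\}}$. Its outer terms are $\Theta_1(z)=z\,(\Sigma^{(L)})'(z)$ and $\Theta_L=\Sigma^{(L)}$. For $p\ge2$, each $\Theta_l$ is a bounded positive semidefinite operator; see Section~\ref{app:perturb}.

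\subsection{The exact gradient and the distributional NTK}

Let $\Omega$ be the set of parameters for which any three rows of $W^{(1)}$ are linearly independent and no preactivation in layers $2,\dots,L-1$ vanishes for any sign vector in the preceding layer. For $p\ge2$, this set is open and has full measure. For a continuous function $\phi$, put $F_\phi(\theta)=\langle f_\theta,\phi\rangle$.

\begin{proposition}[The exact gradient]\label{prop:grad}
Let $p\ge2$. On $\Omega$, the function $F_\phi$ is $C^1$ and $\Loss$ is $C^2$. Their derivatives with respect to layers $2,\dots,L-1$ vanish, and
\begin{equation}\label{eq:grad}
\nabla_{w_i}\Loss=\frac{1}{2|w_i|}\int_{\Sph^p\cap w_i^\perp}
\Big[\big(f^{i,+}(x)-y(x)\big)^2-\big(f^{i,-}(x)-y(x)\big)^2\Big]\,x\,q(x)\,\dd x .
\end{equation}
Here $f^{i,\pm}$ is the network with the $i$-th unit of the first layer clamped to $\pm1$, and $\dd x$ is the $(p-1)$-dimensional surface measure.
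\end{proposition}

Moving $w_i$ moves a hyperplane across the data, and \eqref{eq:grad} records the change of the loss on the inputs that are crossed. Its integrand requires two forward passes and no backward pass.

\begin{definition}[Empirical distributional NTK]
For continuous $\phi$ and $\psi$, let
$\hat\Theta(\phi,\psi)=\nabla_\theta F_\phi\cdot\nabla_\theta F_\psi$.
\end{definition}

For a smooth network, this is the usual empirical NTK integrated against $\phi$ and $\psi$.

\begin{theorem}[Convergence at initialization]\label{thm:init}
Let $p\ge2$. For all continuous $\phi$ and $\psi$,
\[
\E\,\big|\hat\Theta(\phi,\psi)-\langle\phi,(\Theta_1+\Theta_L)\psi\rangle\big|\longrightarrow0\qquad\text{as }n\to\infty .
\]
\end{theorem}

For $L\ge3$, the limit differs from $\Theta_{\sign}$. The middle layers receive no gradient, so their terms $\Theta_l$ are missing. They do transmit a gradient, and each contributes its factor $\kappa'(\Sigma^{(j)})$ to $\Theta_1$.

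\subsection{Exact gradient flow}

The equation $\dot\theta_t=-\nabla_\theta\Loss(\theta_t)$ has a unique maximal solution in $\Omega$, which moves only the layers in $S=\{1,L\}$. We also consider $S=\{1\}$, where the last layer is frozen. We write $\nabla_S$ for the gradient with respect to the layers in $S$.

\begin{theorem}[Convergence during training]\label{thm:train}
Let $p\ge4$, $L\ge2$, and $S=\{1,L\}$ or $S=\{1\}$. Fix $t\ge0$. With probability tending to one as $n\to\infty$, the solution of $\dot\theta_s=-\nabla_S\Loss(\theta_s)$ exists in $\Omega$ on $[0,t]$, and
\begin{equation}\label{eq:main}
\big\|f_{\theta_t}-y-e^{-t\Theta_S}(f_{\theta_0}-y)\big\|\longrightarrow0\qquad\text{in probability.}
\end{equation}
\end{theorem}

\begin{corollary}[The exact gradient fits the target]\label{cor:loss}
In Theorem~\ref{thm:train}, assume either that the support of $\mu$ contains no pair of antipodal points, or that $\sigma_b=0$ and $y$ is odd. Then, for every $\eta>0$,
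\[
\lim_{t\to\infty}\ \liminf_{n\to\infty}\ \Prob\big(\theta_t\text{ exists and }\Loss(\theta_t)\le\eta\big)=1 .
\]
\end{corollary}

The first assumption holds for a network with biases and bounded inputs. Without biases the network is odd, which explains the second. For $S=\{1\}$, the corollary says that exact gradient flow fits the target through a frozen stack of random sign layers.

We outline the proof. Both $F_\phi$ and $\Loss$ are built from averages of the form $\int G(W^{(1)}x)\phi(x)\,\dd\mu(x)$. The Hermite components of degree $k$ of $G(W^{(1)}x)$ and $G(W^{(1)}x')$ have correlation $(x\cdot x')^k$. Averaging over $x$ therefore reduces their squared norm by a factor of order $k^{-p/2}$. In the Gaussian Sobolev sense, the average has $p/2$ derivatives, whatever the function $G$ and whatever the width (Lemma~\ref{lem:avg}). One derivative gives Theorem~\ref{thm:init}. Two derivatives control the divergence of the gradient field, and we deduce that events of vanishing probability at initialization still have vanishing probability after training (Lemma~\ref{lem:transfer}). It is then enough to verify the kernel equation at a Gaussian parameter vector (Lemma~\ref{lem:drift}).

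\subsection{Recovering the full singular kernel}

The loss is a step function of the middle layers. To make these steps visible to a gradient, we average over variance-preserving weight noise:
\[
\Loss_\varepsilon(\theta)=\E_{\theta'}\,\Loss\big(e^{-\varepsilon}\theta+\sqrt{1-e^{-2\varepsilon}}\,\theta'\big),
\qquad\theta'\text{ standard Gaussian.}
\]

\begin{theorem}[Vanishing weight noise]\label{thm:noise}
Let $p\ge4$, and let $\varepsilon\to0$ and $\varepsilon\,n^{1/2^L}\to\infty$ as $n\to\infty$. Train all layers by $\dot\theta_s=-\nabla_\theta\Loss_\varepsilon(\theta_s)$. Then, for every $t\ge0$, the noiseless sign network $f_{\theta_t}$ satisfies \eqref{eq:main} with $\Theta_S=\Theta_{\sign}$. Corollary~\ref{cor:loss} also holds for this flow.
\end{theorem}

\section{Comparison with surrogate gradient learning}

Let $\mu$ be uniform and $\sigma_b=0$. All kernels above are then diagonal in the spherical harmonics. Write $\lambda_k^{(p)}(g)$ for the eigenvalue of $g$ at degree $k$ on $\Sph^p$. By \eqref{eq:main}, the eigenvalue of $\Theta_S$ is the rate at which frequency $k$ is learned. Let $I_{\sign}$ be the surrogate gradient NTK of \citet[Section E.2.1]{eilers2024} with surrogate derivative $\erf'$, the choice used in their experiments.

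\begin{proposition}[A gain of two dimensions]\label{prop:spectrum}
For $p\ge4$ and $k\ge1$,
\begin{equation}\label{eq:shift}
\lambda^{(p)}_k(\Theta_1)=\frac{p-1}{2k+p-1}
\Big[k\,\lambda_k^{(p-2)}\big(\Sigma^{(L)}\big)+(k+p-1)\,\lambda_{k+2}^{(p-2)}\big(\Sigma^{(L)}\big)\Big].
\end{equation}
As $k\to\infty$ through odd integers,
\[
\lambda_k^{(p)}(\Theta_1+\Theta_L)\asymp k^{2-p-2\gamma},\qquad
\lambda_k^{(p)}(I_{\sign})\sim\lambda_k^{(p)}\big(\Sigma^{(L)}\big)\asymp k^{-p-2\gamma}.
\]
\end{proposition}

At high frequencies, the kernel of SGL with this fixed surrogate is as slow as training the last layer alone. The exact gradient is faster by a factor of order $k^2$ at every depth. The gain comes from the singularity of the kernel on the diagonal.

\section{Conclusion}

The true gradient of a sign network fails in the hidden layers when the input distribution is discrete. For inputs with a density, we have shown that exact gradient flow is well defined with high probability and trains wide sign networks of any depth. Its kernel is the sum of the first and last terms of the singular NTK. Vanishing weight noise supplies the remaining terms.

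Our results have limitations. They concern continuous time, fixed depth and a fixed time horizon, and they give no rate in the width. We assume access to the population gradient, and have neither analyzed the cost of estimating \eqref{eq:grad} by sampling nor run simulations. Proposition~\ref{prop:spectrum} accordingly compares training times, not computational costs. Finally, the kernel converges at initialization for $p\ge2$, but our training theorems need $p\ge4$. We do not know whether they hold for $p=2$ and $p=3$.

\appendix

\section{The exact gradient}

\begin{lemma}\label{lem:surface}
Let $\alpha$ range over an open subset of a Euclidean space. Let $v_1(\alpha),\dots,v_N(\alpha)\in\R^D$ be $C^1$, nonzero and pairwise non-parallel. Let $\Psi(\alpha,u)$ and $\partial_\alpha\Psi(\alpha,u)$ be continuous and vanish for $|u|>2$. Then $I(\alpha)=\int_{\R^D}\Psi\prod_j\sign(v_j\cdot u)\,\dd u$ is $C^1$, and
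\begin{equation}\label{eq:surface}
\partial_\alpha I=\int_{\R^D}\partial_\alpha\Psi\prod_j\sign(v_j\cdot u)\,\dd u
+\sum_i\frac{2}{|v_i|}\int_{v_i^\perp}(\partial_\alpha v_i\cdot u)\,\Psi\prod_{j\ne i}\sign(v_j\cdot u)\,\dd u .
\end{equation}
\end{lemma}

\begin{proof}
Replace each sign by $\erf(m\,\cdot)$. This gives $C^1$ functions $I_m$ that converge pointwise to $I$. In the term of $\partial_\alpha I_m$ where the $i$-th factor is differentiated, substitute $u=u'+s\,v_i/(m|v_i|^2)$ with $u'\in v_i^\perp$. The term becomes
\[
\frac1{|v_i|}\int_\R\int_{v_i^\perp}\erf'(s)\,(\partial_\alpha v_i\cdot u)\,\Psi(\alpha,u)\prod_{j\ne i}\erf(m\,v_j\cdot u)\,\dd u'\,\dd s .
\]
Parametrize $v_i^\perp$ locally by an orthonormal frame that is continuous in $\alpha$. For $j\ne i$, we have $v_j\cdot u'\ne0$ for almost every $u'\in v_i^\perp$. By dominated convergence, $\partial_\alpha I_m(\alpha_m)$ tends to the right-hand side of \eqref{eq:surface} whenever $\alpha_m\to\alpha$. Hence the derivatives converge locally uniformly to a continuous limit, which proves the claim.
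\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grad}]
The output is a function of $\sign(W^{(1)}x)\in\{\pm1\}^{n_1}$. On $\Omega$, this function is locally constant in the middle layers and linear in the last layer. Expand it and its square in the monomials of the cube. Up to a constant, $F_\phi$ and $\Loss$ are then locally finite sums of polynomials in the last layer multiplied by integrals
\[
\int_{\Sph^p}\psi(x)\prod_{j\in A}\sign(w_j\cdot x)\,\dd\omega(x),\qquad A\subseteq\{1,\dots,n_1\}.
\]
Here $\psi=\phi q$ for $F_\phi$, and $\psi\in\{q,yq\}$ for $\Loss$. Choose a smooth $\chi$ supported in $[1,2]$ with $\int\chi(s)s^p\,\dd s=1$, and set $\Psi(u)=\chi(|u|)\psi(u/|u|)$. The integral now has the form of Lemma~\ref{lem:surface} with $v_j=w_j$. It is therefore $C^1$, and its gradient in $w_i$, for $i\in A$, is
\[
\frac2{|w_i|}\int_{w_i^\perp}u\,\Psi(u)\prod_{j\in A\setminus\{i\}}\sign(w_j\cdot u)\,\dd u
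=\frac2{|w_i|}\int_{\Sph^p\cap w_i^\perp}x\,\psi(x)\prod_{j\in A\setminus\{i\}}\sign(w_j\cdot x)\,\dd x .
\]
Summing over $A$ gives \eqref{eq:grad}. It also shows that $|\nabla F_\phi|/\|\phi\|_\infty$ is locally bounded on $\Omega$, uniformly in $\phi$.

For $\Loss$, the function $\Psi$ is $C^1$. Write $u=E(w_i)\xi$, where the columns of $E(w_i)$ form a smooth local orthonormal frame of $w_i^\perp$. The vectors $E(w_i)^\intercal w_j$, $j\ne i$, are nonzero and pairwise non-parallel, because any three rows are independent. Lemma~\ref{lem:surface} in the variable $\xi$ shows that the gradient is $C^1$.
\end{proof}

\section{Smoothness with respect to the Gaussian measure}

Constants $c,C>0$ may change from line to line and never depend on the widths. We write $\|\cdot\|_2$ for the $L^2$ norm with respect to the Gaussian parameters.

\subsection{Hermite expansions}

Fix a set $S$ of layers. From now on, $\nabla$ and $\Delta$ act on the parameters in these layers only. Let $\theta,\theta',\theta''$ be independent standard Gaussian parameter vectors. For $\tau\ge0$, let $\theta^\tau$ equal $e^{-\tau}\theta+\sqrt{1-e^{-2\tau}}\,\theta'$ in the layers of $S$, and $\theta$ elsewhere. Define $\bar\theta^\tau$ in the same way from $\theta''$. The expectation over $\theta'$ alone is denoted by $\E'$.

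Let $\Pi_k$ be the orthogonal projection onto Hermite polynomials of total degree $k$ in the layers of $S$, with coefficients that depend on the other layers. We use the following standard facts \citep[Chapter 1]{nualart2006}. For square integrable $\Phi$,
\[
P_\tau\Phi\coloneqq\E'\Phi(\theta^\tau)=\sum_ke^{-k\tau}\Pi_k\Phi .
\]
The vector $\nabla\Pi_k\Phi$ has Hermite degree $k-1$ and squared norm $k\|\Pi_k\Phi\|_2^2$. If $\sum_kk\|\Pi_k\Phi\|_2^2<\infty$, these vectors sum to the distributional gradient of $\Phi$. If $\sum_kk^2\|\Pi_k\Phi\|_2^2<\infty$, then in the sense of distributions
\[
\Nop\Phi\coloneqq\theta\cdot\nabla\Phi-\Delta\Phi=\sum_kk\,\Pi_k\Phi .
\]
On an open set where $\Phi$ is $C^1$, respectively $C^2$, these derivatives agree almost everywhere with the classical ones.

\subsection{Covariances of perturbed networks}\label{app:perturb}

Let $\rho_l=e^{-\tau}$ for $l\in S$ and $\rho_l=1$ otherwise. Define
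\[
\Sigma^{(1)}_\tau(z)=\rho_1z,\qquad\Sigma_\tau^{(l+1)}=\rho_{l+1}\,\kappa\big(\Sigma_\tau^{(l)}\big),\qquad\Sigma_\tau=\Sigma^{(L)}_\tau .
\]
The function $\Sigma_\tau(z)$ is jointly continuous, $\Sigma_0=\Sigma^{(L)}$, and $\Sigma_0(1)=1$.

\begin{lemma}\label{lem:gp}
Let $\mathcal H$ be generated by layers $1,\dots,L-1$ of $\theta,\theta',\theta''$. Let $(X_0,X_1,X_2)$ be centered jointly Gaussian fields such that $\E X_a(x)X_b(x')=\Sigma_s(x\cdot x')$, where $s=0$ if $a=b$, $s=2\tau$ if $\{a,b\}=\{1,2\}$, and $s=\tau$ otherwise. Consider a product of at most four values of $(f_\theta,f_{\theta^\tau},f_{\bar\theta^\tau})$. Its conditional expectation given $\mathcal H$ is within $Cn^{-\gamma}$ in $L^1$ of the corresponding moment of $(X_0,X_1,X_2)$, uniformly in $\tau$ and the inputs. Moreover, $f_\theta(x)$ is standard Gaussian for every $x$.
\end{lemma}

\begin{proof}
Take two of the three networks, possibly the same one, at inputs $x$ and $x'$, and let $\rho_l$ be the correlation of their parameters in layer $l$. Given the layers below $l$, their preactivations in layer $l$ form independent pairs of standard Gaussians with a common correlation $\hat c_l$. We have $\hat c_1=\rho_1\,x\cdot x'$ and
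\[
\hat c_{l+1}=\rho_{l+1}\Big(\sigma_b^2+\frac{\sigma_w^2}{n_l}\sum_{j}\sign h_j^{(l)}\,\sign h_j'^{(l)}\Big).
\]
By the arcsine formula, $\hat c_{l+1}$ has conditional mean $\rho_{l+1}\kappa(\hat c_l)$. Its conditional variance is at most $1/n$. Since $\kappa$ is $\frac12$-H\"older, the errors $e_l=\E|\hat c_l-\Sigma_s^{(l)}(x\cdot x')|$ satisfy $e_1=0$ and $e_{l+1}\le n^{-1/2}+C\sqrt{e_l}$. Thus $e_L\le Cn^{-\gamma}$. Given $\mathcal H$, all outputs are jointly Gaussian, centered and of variance one. By Wick's formula, their moments are fixed polynomials in the correlations $\hat c_L\in[-1,1]$.
\end{proof}

\begin{lemma}\label{lem:kernel}
For $|z|<1$, we have $-\partial_\tau\Sigma_\tau(z)|_{\tau=0}=\Theta_S(z)$ and
\[
\sup_{\tau\ge0}|\partial_\tau^j\Sigma_\tau(z)|\le C(1-|z|)^{\gamma-j},\qquad j=1,2 .
\]
\end{lemma}

\begin{proof}
The first claim is the chain rule. Since $\kappa$ has nonnegative Taylor coefficients, $\Sigma_\tau(z)=Q(e^{-\tau},z)$ for a power series $Q(\rho,z)$ with nonnegative coefficients. It therefore suffices to bound $\partial_\rho^jQ(1,z)$ for $0\le z<1$. On $[0,1]$,
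\[
\sigma_w^2(1-t)\le1-\kappa(t)\le C\sqrt{1-t}.
\]
Run the recursion with $\rho=1+s$ in place of $e^{-\tau}$, where $s=\sigma_w^{2L}(1-z)/(2L)$. By the left inequality and induction, the value $t_l$ in layer $l$ satisfies $1-t_l\ge\sigma_w^{2(l-1)}(1-z)-ls>0$. Hence the series converges at $(1+s,z)$ and $Q(1+s,z)\le1$. Taylor's formula and the right inequality give
\[
\frac{s^j}{j!}\,\partial_\rho^jQ(1,z)\le Q(1+s,z)-Q(1,z)\le1-\Sigma^{(L)}(z)\le C(1-z)^\gamma. \qedhere
\]
\end{proof}

The integral $\int(1-|x\cdot x'|)^{-a}\,\dd\omega(x')$ is finite for $a<p/2$. By Schur's test, $\|g\|_\op\le\|q\|_\infty\int|g(x\cdot x')|\,\dd\omega(x')$. An integrable kernel also maps $C(\Sph^p)$ into itself with the same bound. Put
\[
B_\tau=2(\Sigma_0-\Sigma_\tau),\qquad M_\tau=\Sigma_0-2\Sigma_\tau+\Sigma_{2\tau}.
\]
These are the limiting covariance and cross-covariance of the increments $\delta=f_{\theta^\tau}-f_\theta$ and $\bar\delta=f_{\bar\theta^\tau}-f_\theta$. As $\tau\to0$, both $B_\tau(1)$ and $M_\tau(1)$ tend to zero. Lemma~\ref{lem:kernel} and dominated convergence give
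\begin{align}
\|B_\tau/(2\tau)-\Theta_S\|_\op&\to0,&\|M_\tau\|_\op&=o(\tau)&&\text{if }p\ge2,\label{eq:p2}\\
\|B_\tau\|_\HS&=O(\tau),&\|M_\tau\|_\op&=O(\tau^2)&&\text{if }p\ge4.\label{eq:p4}
\end{align}
For $p\ge4$, the operator $\Theta_S$ is Hilbert--Schmidt. Finally, $\Theta_S(z)=\sum_ka_kz^k$ with $a_k\ge0$, and $\Theta_S(|x\cdot x'|)$ is integrable for $p\ge2$. Hence
\begin{equation}\label{eq:psd}
\langle\phi,\Theta_S\phi\rangle=\sum_ka_k\Big|\int\phi(x)\,x^{\otimes k}\,\dd\mu(x)\Big|^2\ge0 .
\end{equation}

\subsection{Averaging over the inputs}

\begin{lemma}[Smoothing in the first layer]\label{lem:avg}
Let $S=\{1\}$, and let $\vartheta$ collect the other layers. Let $G(\xi,\vartheta)$ be square integrable for a standard Gaussian $\xi\in\R^{n_1}$, and let $G_k$ be its Hermite component of degree $k$ in $\xi$. Then $\Phi=\int G(W^{(1)}x,\vartheta)\phi(x)\,\dd\mu(x)$ satisfies
\[
\|\Pi_k\Phi\|_2^2\le C(1+k)^{-p/2}\,\|\phi\|^2\,\|G_k\|_2^2,
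\]
where $C$ depends only on $p$ and $\|q\|_\infty$.
\end{lemma}

\begin{proof}
For a unit vector $x$, the coordinates of $W^{(1)}x$ are orthonormal linear forms in $W^{(1)}$. Hence $\Pi_k[G(W^{(1)}x,\vartheta)]=G_k(W^{(1)}x,\vartheta)$. The vectors $W^{(1)}x$ and $W^{(1)}x'$ have coordinatewise correlation $x\cdot x'$, so
\[
\|\Pi_k\Phi\|_2^2=\|G_k\|_2^2\iint(x\cdot x')^k\phi(x)\phi(x')\,\dd\mu(x)\,\dd\mu(x').
\]
Apply Schur's test and $\int_{-1}^1|z|^k(1-z^2)^{p/2-1}\dd z=\mathrm B\big(\frac{k+1}2,\frac p2\big)\le C(1+k)^{-p/2}$.
\end{proof}

We treat exact gradients and weight noise together, as two cases:
\begin{enumerate}[leftmargin=3em]
\item[(E)] $S=\{1\}$ or $S=\{1,L\}$, and $\varepsilon=0$;
\item[(W)] $S=\{1,\dots,L\}$, $p\ge4$, $\varepsilon\to0$ and $\varepsilon^2n^\gamma\to\infty$.
\end{enumerate}
In both cases, write $\tilde\Phi=P_\varepsilon\Phi$. The training objective is $\tLoss$.

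\begin{lemma}\label{lem:reg}
Assume (E) or (W). Let $j\in\{1,2\}$ and $p\ge2j$, and let $\Phi$ be $\Loss$ or $F_\phi$ with $\phi$ continuous. Then $\|\tilde\Phi-\Phi\|_2\to0$, the sums $\sum_kk^j\|\Pi_k\tilde\Phi\|_2^2$ are bounded, and
\begin{equation}\label{eq:tail}
\lim_{K\to\infty}\limsup_{n\to\infty}\sum_{k>K}k^j\|\Pi_k\tilde\Phi\|_2^2=0 .
\end{equation}
For $\Phi=F_\phi$, the bound on the sums is $C\|\phi\|_\infty^2$.
\end{lemma}

\begin{proof}
Since $\Loss=\frac12\|f_\theta\|^2-F_y+\frac12\|y\|^2$, it suffices to treat $F_\phi$ and $\|f_\theta\|^2$.

\emph{Case (E).} First let $S=\{1\}$. Apply Lemma~\ref{lem:avg}, where $G$ is the output or its square as a function of $h^{(1)}$. Then $\|G\|_2^2$ equals $1$ or $3$. As $j\le p/2$, we get $k^j\|\Pi_k\Phi\|_2^2\le C\|\phi\|^2\|G_k\|_2^2$, with $\phi=1$ for the square. This bounds the sums. By Lemma~\ref{lem:gp} at a single input,
\[
\sum_k(1-e^{-k\tau})\|G_k\|_2^2\ \longrightarrow\ 1-\Sigma_\tau(1)\quad\text{or}\quad2-2\Sigma_\tau(1)^2,
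\]
respectively. Both limits vanish as $\tau\to0$. Taking $\tau=1/K$ shows that $\limsup_n\sum_{k>K}\|G_k\|_2^2\to0$ as $K\to\infty$, and \eqref{eq:tail} follows. Since $\Phi$ is a polynomial of degree at most two in the last layer, including that layer in $S$ raises each Hermite degree by at most two. This proves the claim for $S=\{1,L\}$.

\emph{Case (W).} Let $A_n(\tau)=\E[\Phi(\theta)\Phi(\theta^\tau)]=\sum_ke^{-k\tau}\|\Pi_k\Phi\|_2^2$. By Lemma~\ref{lem:gp}, $\sup_{\tau\ge0}|A_n(\tau)-A(\tau)|\le Cn^{-\gamma}$, where
\[
A(\tau)=\langle\phi,\Sigma_\tau\phi\rangle\quad\text{or}\quad A(\tau)=1+2\|\Sigma_\tau\|_\HS^2,
\]
respectively. The function $A$ is continuous on $[0,\infty)$, and $A''$ is bounded by Lemma~\ref{lem:kernel} and $p\ge4$. The continuity theorem for generating functions gives $\|\Pi_k\Phi\|_2^2\to\alpha_k$ with $A(\tau)=\sum_k\alpha_ke^{-k\tau}$. In particular, $\sum_kk^2\alpha_k=\sup A''<\infty$. Since $se^{-s}\le1-e^{-s}\le s$,
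\[
\sum_kk^2\|\Pi_k\tilde\Phi\|_2^2\le\frac{\|\Phi-\tilde\Phi\|_2^2}{\varepsilon^2}
=\frac{A_n(0)-2A_n(\varepsilon)+A_n(2\varepsilon)}{\varepsilon^2}
\le\sum_kk^2\alpha_k+\frac{C}{\varepsilon^2n^\gamma}.
\]
This proves the first two claims. For $F_\phi$, both terms on the right are at most $C\|\phi\|_\infty^2$. The terms with $k\le K$ on the left converge to $\sum_{k\le K}k^2\alpha_k$, and subtracting them gives \eqref{eq:tail}.
\end{proof}

\section{The distributional NTK at initialization}

We compute products of gradients from finite perturbations. Put $\Dop_\tau\Phi=(\Phi(\theta^\tau)-\Phi(\theta))/\sqrt{2\tau}$.

\begin{lemma}\label{lem:fd}
Assume (E) with $p\ge2$, or (W). If $\Phi$ and $\Psi$ are as in Lemma~\ref{lem:reg}, then
\[
\lim_{\tau\to0}\limsup_{n\to\infty}\E\,\big|\nabla\tilde\Phi\cdot\nabla\tilde\Psi-\E'[\Dop_\tau\Phi\,\Dop_\tau\Psi]\big|=0 .
\]
\end{lemma}

\begin{proof}
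Let $\beta_k=\|\Pi_k\tilde\Phi\|_2^2$. Then $\|\theta'\cdot\nabla\tilde\Phi\|_2^2=\sum_kk\beta_k$ and $\|\Dop_\tau\tilde\Phi\|_2^2=\tau^{-1}\sum_k(1-e^{-k\tau})\beta_k\le\sum_kk\beta_k$. Gaussian integration by parts in $\theta'$ gives
\[
\E\big[\Dop_\tau\tilde\Phi\;\theta'\cdot\nabla\tilde\Phi\big]
=\sqrt{\frac{1-e^{-2\tau}}{2\tau}}\,\sum_kk\,e^{-(k-1)\tau}\beta_k\ \ge\ \sum_kk\,e^{-k\tau}\beta_k .
\]
Therefore $\|\Dop_\tau\tilde\Phi-\theta'\cdot\nabla\tilde\Phi\|_2^2\le2\sum_kk(1-e^{-k\tau})\beta_k$. By Lemma~\ref{lem:reg} with $j=1$, this vanishes when $n\to\infty$ and then $\tau\to0$. For fixed $\tau$, we also have $\|\Dop_\tau(\Phi-\tilde\Phi)\|_2\to0$. The same statements hold for $\Psi$. The claim follows from the Cauchy--Schwarz inequality and the identity $\E'[(\theta'\cdot\nabla\tilde\Phi)(\theta'\cdot\nabla\tilde\Psi)]=\nabla\tilde\Phi\cdot\nabla\tilde\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
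By Proposition~\ref{prop:grad}, we may use case (E) with $S=\{1,L\}$. Let
\[
Z=\E'[\Dop_\tau F_\phi\,\Dop_\tau F_\psi]=\frac1{2\tau}\E'\big[\langle\delta,\phi\rangle\langle\delta,\psi\rangle\big].
\]
Given $\theta$, the increments $\delta$ and $\bar\delta$ are independent and identically distributed. So $\E Z^2$ is a joint fourth moment of $\delta$ and $\bar\delta$. Lemma~\ref{lem:gp} and Wick's formula give, as $n\to\infty$,
\[
\E Z\to\frac{\langle\phi,B_\tau\psi\rangle}{2\tau},\qquad
\operatorname{Var}Z\to\frac{\langle\phi,M_\tau\phi\rangle\langle\psi,M_\tau\psi\rangle+\langle\phi,M_\tau\psi\rangle^2}{4\tau^2}.
\]
By \eqref{eq:p2}, these limits tend to $\langle\phi,\Theta_S\psi\rangle$ and $0$ as $\tau\to0$. Lemma~\ref{lem:fd} concludes the proof.
\end{proof}

The residual $r=f_\theta-y$ is discontinuous and depends on $\theta$, so it cannot be used as a test function in Theorem~\ref{thm:init}. The next lemma supplies the corresponding statement.

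\begin{lemma}[The kernel equation at Gaussian parameters]\label{lem:drift}
Assume (E) or (W), and $p\ge4$. For every continuous $\phi$,
\[
\E\,\big|\nabla\tilde F_\phi\cdot\nabla\tLoss-\langle\Theta_S\phi,r\rangle\big|\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Since $\Loss(\theta^\tau)-\Loss(\theta)=\langle\delta,r\rangle+\frac12\|\delta\|^2$, we have $\E'[\Dop_\tau F_\phi\,\Dop_\tau\Loss]=\langle g,r\rangle+R$ with
\[
g=\frac1{2\tau}\E'\big[\langle\delta,\phi\rangle\,\delta\big],\qquad R=\frac1{4\tau}\E'\big[\langle\delta,\phi\rangle\,\|\delta\|^2\big].
\]
We first treat $g$. By Lemma~\ref{lem:gp}, $\E g\to B_\tau\phi/(2\tau)$ in $L^2(\mu)$, and
\[
4\tau^2\,\E\|g\|^2=\E\big[\langle\delta,\phi\rangle\langle\bar\delta,\phi\rangle\langle\delta,\bar\delta\rangle\big]
\longrightarrow\|B_\tau\phi\|^2+\|M_\tau\phi\|^2+M_\tau(1)\,\langle\phi,M_\tau\phi\rangle .
\]
With \eqref{eq:p4}, this gives $\lim_n\E\|g-B_\tau\phi/(2\tau)\|^2=O(\tau^2+|M_\tau(1)|)$. Moreover, $\E\|r\|^2=1+\|y\|^2$. By \eqref{eq:p2} and Cauchy--Schwarz, $\E|\langle g-\Theta_S\phi,r\rangle|$ vanishes when $n\to\infty$ and then $\tau\to0$.

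For $R$, subtract and add $B_\tau(1)$ to $\|\delta\|^2$. This yields
\[
4\tau\,\E|R|\le B_\tau(1)\,\big\|\E'\langle\delta,\phi\rangle\big\|_2+\big\|\langle\delta,\phi\rangle\big\|_2\;\big\|\,\|\delta\|^2-B_\tau(1)\big\|_2 .
\]
By Lemma~\ref{lem:gp}, the squares of the three norms converge to $\langle\phi,M_\tau\phi\rangle$, $\langle\phi,B_\tau\phi\rangle$ and $2\|B_\tau\|_\HS^2$. By \eqref{eq:p4}, these are $O(\tau^2)$, $O(\tau)$ and $O(\tau^2)$. Hence $\limsup_n\E|R|=O(B_\tau(1)+\sqrt\tau)$, which vanishes as $\tau\to0$. Now apply Lemma~\ref{lem:fd}.
\end{proof}

\section{The distributional NTK during training}

Throughout this section, we assume $p\ge4$ and either (E) or (W). In case (W), the functions $\tLoss$ and $\tilde F_\phi$ are smooth, and $\Omega$ stands for the whole parameter space. Let $(\theta_t)_{t<\zeta}$ be the maximal solution in $\Omega$ of $\dot\theta_t=-\nabla\tLoss(\theta_t)$ with $\theta_0=\theta$.

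\subsection{The divergence of the gradient field}

\begin{lemma}\label{lem:exp}
There are $c_0,C>0$ such that $\limsup_n\E\,(|\Nop\tLoss|-u)_+\le Ce^{-c_0u}$ for all $u\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg} with $j=2$, the number $b=\limsup_n\|\Nop\tLoss\|_2$ is finite. Let $Y_\tau=(\Loss-P_\tau\Loss)/\tau$. The multiplier $(1-e^{-k\tau})/\tau$ lies in $[0,k]$ and tends to $k$ as $\tau\to0$. So the same lemma gives
\begin{equation}\label{eq:Y}
\limsup_n\|Y_\tau\|_2\le b,\qquad\lim_{\tau\to0}\limsup_n\|\Nop\tLoss-Y_\tau\|_2=0 .
\end{equation}
Let $\mathcal H_0\subset\mathcal H$ be generated by layers $1,\dots,L-1$ of $\theta$. Then
\[
\tau^2\,\E[Y_\tau^2\mid\mathcal H_0]=\E\big[\big(\Loss(\theta)-\Loss(\theta^\tau)\big)\big(\Loss(\theta)-\Loss(\bar\theta^\tau)\big)\,\big|\,\mathcal H_0\big].
\]
Condition first on $\mathcal H$ and apply Lemma~\ref{lem:gp}. It follows that $\E[Y_\tau^2\mid\mathcal H_0]$ converges in $L^1$ to a constant, which is at most $b^2$ by \eqref{eq:Y}. Let $V=\E[(\Nop\tLoss)^2\mid\mathcal H_0]$. The conditional triangle inequality and Markov's inequality give
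\[
\Prob\big(\sqrt V>b+2\big)\le\Prob\big(\E[Y_\tau^2\mid\mathcal H_0]>(b+1)^2\big)+\|\Nop\tLoss-Y_\tau\|_2^2 .
\]
Letting $n\to\infty$ and then $\tau\to0$ shows that the left-hand side tends to zero. By Cauchy--Schwarz, this event contributes $o(1)$ to $\E|\Nop\tLoss|$.

Given $\mathcal H_0$, the variable $\Nop\tLoss$ is a polynomial of degree at most two in the last layer, because $\Nop$ and $P_\varepsilon$ are diagonal in the Hermite basis. Every such polynomial $X$ satisfies $\Prob(|X|>s\|X\|_2)\le e^{-cs}$ for $s\ge2$, with a universal $c>0$ \citep[Theorem 6.7]{janson1997}. Apply this conditionally on the event $\sqrt V\le b+2$ and integrate the tail.
\end{proof}

\subsection{From initial to trained parameters}

\begin{lemma}\label{lem:transfer}
For every $T>0$, the following statements hold as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $\Prob(\zeta>T)\to1$.
\item If $\Prob(\theta_0\in A_n)\to0$, then $\Prob(\zeta>t,\ \theta_t\in A_n)\to0$ for each $t\le T$.
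\item If $\int_0^T\E|G_n(s,\theta_0)|\,\dd s\to0$, then $\int_0^{T\wedge\zeta}|G_n(s,\theta_s)|\,\dd s\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a density bound.} The map $\theta_0\mapsto\theta_t$ is an injective $C^1$ map on the open set $\{\zeta>t\}$. By Liouville's formula, its Jacobian determinant is $\exp(-\int_0^t\Delta\tLoss(\theta_s)\,\dd s)$. Also, $\frac12|\theta_0|^2-\frac12|\theta_t|^2=\int_0^t\theta_s\cdot\nabla\tLoss(\theta_s)\,\dd s$. For measurable $G\ge0$, a change of variables therefore gives
\[
\E\Big[G(\theta_t)\exp\Big(\int_0^t\Nop\tLoss(\theta_s)\,\dd s\Big);\ t<\zeta\Big]\le\E\,G(\theta_0).
\]
Let $\zeta_\Lambda$ be the first time at which $\int_0^t|\Nop\tLoss(\theta_s)|\,\dd s$ reaches $\Lambda$, and let $\zeta_\Lambda=\zeta$ if there is no such time. Then
\begin{equation}\label{eq:density}
\E[G(\theta_t);\ t<\zeta_\Lambda]\le e^\Lambda\,\E\,G(\theta_0).
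\end{equation}

\emph{Step 2: the solution continues beyond $\zeta_\Lambda$.} In case (W), let $U=|\theta|^2$. In case (E), let
\[
U(\theta)=|\theta|^2-\sum_{i<j<k}\log\det\operatorname{Gram}(w_i,w_j,w_k).
\]
When the untrained layers are fixed, the sublevel sets of $U$ are compact in $\Omega$. The gradient of one logarithm with respect to $w_i$ has norm $2/\operatorname{dist}(w_i,\operatorname{span}(w_j,w_k))$. The squared distance is $\chi^2$-distributed with $p-1\ge3$ degrees of freedom, so its inverse is integrable. Hence $\|\nabla U\|_2<\infty$ at each fixed choice of widths. By \eqref{eq:density},
\[
\E\int_0^{t\wedge\zeta_\Lambda}\Big|\frac{\dd}{\dd s}U(\theta_s)\Big|\,\dd s\le t\,e^\Lambda\,\|\nabla U\|_2\,\|\nabla\tLoss\|_2<\infty .
\]
Almost surely, the trajectory thus stays in a compact subset of $\Omega$ before time $t\wedge\zeta_\Lambda$. On the event $\zeta_\Lambda<\infty$, it follows that $\zeta>\zeta_\Lambda$ and $\int_0^{\zeta_\Lambda}|\Nop\tLoss(\theta_s)|\,\dd s=\Lambda$ almost surely.

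\emph{Step 3: a short time interval.} Let $t_0=c_0/2$ and $\Lambda=t_0u+1$. If $\zeta_\Lambda\le t_0$, Step 2 gives $\int_0^{\zeta_\Lambda}(|\Nop\tLoss(\theta_s)|-u)_+\,\dd s\ge1$. Markov's inequality, \eqref{eq:density} and Lemma~\ref{lem:exp} yield
\[
\limsup_n\Prob(\zeta_\Lambda\le t_0)\le t_0\,e^{t_0u+1}\,Ce^{-c_0u},
\]
which tends to zero as $u\to\infty$. This proves (i) for $T=t_0$. On the event $\zeta_\Lambda>t_0$, the probability in (ii) and the expectation of the integral in (iii) tend to zero by \eqref{eq:density}. Letting $u\to\infty$ proves (ii) and (iii) for $T=t_0$.

\emph{Step 4: iteration.} Suppose that the lemma holds for $T$. Then the set of initial conditions with $\zeta\le T$ has Gaussian measure tending to zero. The same is true of the set with $\zeta>t$ and $\theta_t\in A_n$, for $t\le T$. It is also true, for each $\eta>0$, of the set with $\int_0^{T\wedge\zeta}|G_n(t_0+s,\theta_s)|\,\dd s>\eta$, provided that $G_n$ satisfies the assumption of (iii) on $[0,t_0+T]$. By (ii) at time $t_0$, the point $\theta_{t_0}$ avoids each of these sets with probability tending to one. Since the equation is autonomous, the lemma holds for $t_0+T$.
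\end{proof}

\subsection{Proofs of the training theorems}

\begin{proof}[Proof of Theorems~\ref{thm:train} and~\ref{thm:noise}]
Existence follows from Lemma~\ref{lem:transfer}(i). Write $\Theta=\Theta_S$ and $r_s=f_{\theta_s}-y$. For a continuous $\phi$, let $\phi_s=e^{-(t-s)\Theta}\phi$. This is a smooth curve in $C(\Sph^p)$. By the chain rule,
\[
\frac{\dd}{\dd s}\Big[\tilde F_{\phi_s}(\theta_s)-\langle y,\phi_s\rangle\Big]=G_n(s,\theta_s),\qquad
G_n(s,\cdot)=\tilde F_{\Theta\phi_s}-\langle y,\Theta\phi_s\rangle-\nabla\tilde F_{\phi_s}\cdot\nabla\tLoss .
\]
By Lemmas~\ref{lem:reg} and~\ref{lem:drift}, $\E|G_n(s,\theta_0)|$ is bounded uniformly in $s\le t$ and $n$, and tends to zero for each $s$. Hence Lemma~\ref{lem:transfer}(iii) applies, and the bracket changes by $o(1)$ in probability on $[0,t]$. At the two endpoints, we may replace $\tilde F$ by $F$, by Lemma~\ref{lem:reg} and Lemma~\ref{lem:transfer}(ii). We obtain
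\begin{equation}\label{eq:weak}
\langle r_t-e^{-t\Theta}r_0,\phi\rangle\longrightarrow0\qquad\text{in probability.}
\end{equation}

It remains to pass to the norm. Choose an orthonormal basis $(\phi^{j})$ of $L^2(\mu)$ that consists of continuous functions, and let $\mathsf Q_J$ be the projection onto the orthogonal complement of its first $J$ elements. By Lemma~\ref{lem:gp},
\[
\lim_n\E\|\mathsf Q_Jf_{\theta_0}\|^2=1-\sum_{j\le J}\langle\phi^j,\Sigma^{(L)}\phi^j\rangle .
\]
The kernel $\Sigma^{(L)}$ is continuous and positive semidefinite, so its trace is $\Sigma^{(L)}(1)=1$ by Mercer's theorem. Thus $\|\mathsf Q_{J_n}r_0\|\to0$ in probability for every sequence $J_n\to\infty$. Lemma~\ref{lem:transfer}(ii) gives the same for $r_t$. It also holds for $e^{-t\Theta}r_0$, because $e^{-t\Theta}-\mathrm{Id}$ is compact and $\E\|r_0\|^2$ is bounded. By \eqref{eq:weak}, we can let $J_n\to\infty$ so slowly that $\|(\mathrm{Id}-\mathsf Q_{J_n})(r_t-e^{-t\Theta}r_0)\|\to0$ in probability. Together, these statements prove \eqref{eq:main}.
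\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Let $\mathcal O$ be the closure of the odd polynomials in $L^2(\mu)$. All odd Taylor coefficients of $\kappa$ are positive. The same follows for $\Sigma^{(L)}$, for $\Theta_1=z(\Sigma^{(L)})'$ and, since $1\in S$, for $\Theta=\Theta_S$. By \eqref{eq:psd}, the null space of $\Theta$ is orthogonal to $\mathcal O$. Hence $e^{-t\Theta}\to0$ strongly on $\mathcal O$.

Under the first assumption, every continuous function on the support of $\mu$ has an odd continuous extension to the sphere, so $\mathcal O=L^2(\mu)$. Under the second, $y$ and the kernel $\Sigma^{(L)}$ are odd. In both cases, $\mathcal O$ contains $y$ and the range of $\Sigma^{(L)}$. Since $e^{-2t\Theta}-\mathrm{Id}$ is Hilbert--Schmidt and $\E\|f_{\theta_0}\|^2=1=\tr\Sigma^{(L)}$, Lemma~\ref{lem:gp} gives
\[
\lim_n\E\|e^{-t\Theta}r_0\|^2=\|e^{-t\Theta}y\|^2+\tr\big(e^{-2t\Theta}\Sigma^{(L)}\big).
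\]
As $\Sigma^{(L)}$ has finite trace, the right-hand side tends to zero as $t\to\infty$. The claim follows from \eqref{eq:main} and Markov's inequality.
\end{proof}

\section{The spectrum of the distributional NTK}

\begin{proof}[Proof of Proposition~\ref{prop:spectrum}]
Let $P_k^{(p)}$ be the zonal polynomial of degree $k$ on $\Sph^p$, normalized by $P_k^{(p)}(1)=1$. The Funk--Hecke formula states that
\[
\lambda_k^{(p)}(g)=c_p\int_{-1}^1g(z)P_k^{(p)}(z)(1-z^2)^{p/2-1}\,\dd z,\qquad c_p=\frac{\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma(p/2)} .
\]
Rodrigues' formula implies
\[
\frac{\dd}{\dd z}\Big[P_k^{(p)}(z)(1-z^2)^{p/2-1}\Big]=-(p-2)\,P_{k+1}^{(p-2)}(z)\,(1-z^2)^{p/2-2}.
\]
We integrate by parts. The boundary terms vanish because $\Sigma^{(L)}$ is bounded and $p>2$. Since $c_p/c_{p-2}=(p-1)/(p-2)$, we find
\[
\lambda_k^{(p)}\big((\Sigma^{(L)})'\big)=(p-1)\,\lambda_{k+1}^{(p-2)}\big(\Sigma^{(L)}\big).
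\]
The recurrence $(2k+p-1)\,zP^{(p)}_k=kP^{(p)}_{k-1}+(k+p-1)P^{(p)}_{k+1}$ now gives \eqref{eq:shift}.

For the asymptotics, we use the following case of \citet[Theorem 1]{bietti2021}. Let $g$ be odd and smooth on $(-1,1)$, with $g(1-t)=g(1)-at^\nu+o(t^\nu)$ for some $a>0$ and $0<\nu<1$. Assume that the derivatives of $g$ have the expansions obtained by differentiating this one. Then $\lambda_k^{(p)}(g)\sim a\,C(p,\nu)\,k^{-p-2\nu}$ along odd $k$, with $C(p,\nu)>0$.

Near $t=0$, the function $1-\kappa(1-t)$ is $\sqrt t$ times a positive analytic function. By induction, $1-\Sigma^{(l)}(1-t)$ is a convergent power series in $t^{2^{1-l}}$ with no constant term and a positive linear term. The cited theorem thus applies to $\Sigma^{(L)}$ with $\nu=\gamma$, both on $\Sph^p$ and on $\Sph^{p-2}$. Together with \eqref{eq:shift}, this gives the rates for $\Sigma^{(L)}$ and $\Theta_1+\Theta_L$.

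In our normalization, the formula of \citet[Section E.2.1]{eilers2024} reads $I_{\sign}=I^{(L)}$, where
\[
I^{(1)}=\Sigma^{(1)},\qquad I^{(l+1)}=\Sigma^{(l+1)}+\frac2\pi\,I^{(l)}\Big(\frac32-\big(\Sigma^{(l)}\big)^2\Big)^{-1/2}.
\]
So $I_{\sign}$ is odd, and $I_{\sign}-\Sigma^{(L)}$ is an analytic function of $\Sigma^{(1)},\dots,\Sigma^{(L-1)}$. At $z=1-t$, this difference is a convergent power series in $t^{2\gamma}$. Hence $I_{\sign}$ and $\Sigma^{(L)}$ have the same term of order $t^\gamma$, and their eigenvalues are asymptotically equal.
\end{proof}

\end{document}
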